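\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\mep}{mep}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\UMM}{\mathrm{UMM}}
\newcommand{\ELB}{\mathrm{ELB}}
\newcommand{\URN}{\mathrm{URN}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Maximum e-power for testing exchangeability against Markov alternatives on alphabets of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
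We study how much evidence against exchangeability can be extracted from $N$ observations generated by the uniform mixture of Markov chains with $k$ states. Vovk found the maximum e-power for $k=2$ to within $o(N)$. We find it to within $o(1)$ for every fixed $k$. We also show that, uniformly in $N$ and $k$, it equals $k^2D(N/k^2)$ with relative error $O(\frac{\ln k}{k}+\frac{\ln N}{N})$, where $D(\lambda)$ is the Kullback--Leibler divergence between the geometric and Poisson distributions with mean $\lambda$. For large alphabets, testing becomes possible when $N/k$ is large, and the logarithm of the optimal e-value then concentrates around its mean. An explicit e-variable, computable in $O(N^{3/2})$ operations whatever $k$ is, attains the maximum e-power asymptotically.
\end{abstract}

\section{Introduction}

Vovk \cite{Vovk} proposed a batch test of exchangeability based on the uniformly mixed Markov (UMM) e-variable. This e-variable has the largest e-power (expected logarithm) under the uniform mixture $Q$ of Markov chains. For $N$ binary observations he computed it in linear time and showed \cite[Proposition~5.1]{Vovk} that the maximum e-power is
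\begin{equation}\label{eq:Vovk}
 \mep(Q)=c_2N+o(N),\qquad
 c_2=\frac83\ln2+\frac23\ln^22-\frac{7\pi^2}{36}-\frac16\approx0.083.
\end{equation}
He asked about the extension to larger observation spaces and its computational cost.

We sharpen \eqref{eq:Vovk} and extend it to observation spaces of any size $k$, which may grow with $N$ at any rate. Definitions are in Sect.~\ref{sec:setting} and algorithms in Sect.~\ref{sec:algorithms}. In Sect.~\ref{sec:fixed} we prove that, for fixed $k$,
\[
 \mep(Q)=c_kN-\frac{(k-1)^2}{2}\ln\frac{N}{2\pi e}+c'_k+o(1).
\]
The constants are explicit integrals, and Appendix~\ref{app:binary} gives $c'_2$ in closed form. In Sect.~\ref{sec:large} we prove that, for all $N$ and $k$,
\[
 \mep(Q)=k^2D(N/k^2)\left(1+O\left(\frac{\ln k}{k}+\frac{\ln N}{N}\right)\right)
\]
for an explicit function $D$. Section~\ref{sec:volatility} shows that the high volatility of $\ln\UMM$ reported in \cite{Vovk} disappears for large alphabets.

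The form of the optimal e-variable is known in much greater generality \cite{Koning,Giuffrida}; our subject is its size. In the online mode, growth rates under a fixed Markov chain are found in \cite{Ramdas,Saha}. Hao and Gr\"unwald \cite{Hao} expand e-powers to within $o(1)$ for IID observations and exponential families. One of the three ingredients of our fixed-$k$ expansion is an averaged form of the redundancy formula of Clarke and Barron \cite{Clarke}, extended to Markov chains by Atteson \cite{Atteson}. We derive it directly, since we must integrate up to the boundary of the parameter space. For large alphabets, the scale $N\asymp k^2$ is familiar from compression of Markov sources \cite{Tatwawadi}, and the scale $N\asymp k$ from identity testing for Markov chains \cite{Daskalakis}. To our knowledge, the maximum e-power has not been determined at either scale.

\section{Exchangeability and the Markov alternative}\label{sec:setting}

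Let $k,N\ge2$ and $\mathbf Z:=\{1,\dots,k\}$. For a data sequence $\omega=(z_1,\dots,z_N)\in\mathbf Z^N$, let $N_u$ count the occurrences of $u$, let $N_{uv}$ count the transitions from $u$ to $v$, and set $N_{u*}:=\sum_vN_{uv}$. The \emph{summary} of $\omega$ is $t(\omega):=(N_1,\dots,N_k)$. An \emph{exchangeability e-variable} is a nonnegative function with average at most 1 on every level set of $t$.

The alternative $Q$ is defined as follows. The rows $P_u$ of a transition matrix $P$ are drawn independently and uniformly from the simplex (this is the Dirichlet Markov ensemble of \cite{Chafai}). Given $P$, the observations $z_1,z_2,\dots$ form a Markov chain started from the uniform distribution $U$ on $\mathbf Z$. We write $\P,\E$ for the joint distribution, $\P_P,\E_P$ for conditioning on $P$, and $\mu$ for the stationary distribution of $P$. Dirichlet's integral gives
\begin{equation}\label{eq:Q}
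 Q(\omega)=\frac1k\prod_u\frac{(k-1)!\prod_vN_{uv}!}{(N_{u*}+k-1)!}
 =\frac1k\prod_{i=1}^{N-1}\frac{1+A_i}{k+B_i},
\end{equation}
where
\[
 A_i:=\#\{h<i: z_h=z_i,\ z_{h+1}=z_{i+1}\},\qquad
 B_i:=\#\{h<i: z_h=z_i\}.
\]
The $i$th factor in the last product is $Q(z_{i+1}\mid z_1,\dots,z_i)$.

Let $q$ be the distribution of the summary under $Q$. Following \cite{Vovk}, the exchangeability lower benchmark and the UMM e-variable are
\[
 \ELB(\omega):=\frac{N!}{\prod_uN_u!}\,Q(\omega),\qquad
 \UMM(\omega):=\frac{\ELB(\omega)}{q(t(\omega))}.
\]
The \emph{e-power} of $E$ is $\ep_Q(E):=\E\ln E$. Gibbs's inequality, applied on each level set of $t$, shows that $\UMM$ maximizes it \cite[Lemma~3.2]{Vovk}. With $H$ denoting entropy, the maximum is
\begin{equation}\label{eq:mep}
 \mep(Q)=\E\ln\frac{N!}{\prod_uN_u!}+H(q)-H(Q).
\end{equation}
Since $\UMM$ has mean 1 under $U^N$, we also have $\mep(Q)\le\KL(Q\|U^N)$.

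\section{Algorithms for finite observation spaces}\label{sec:algorithms}

We count arithmetic operations at unit cost. For a matrix $X$ indexed by a set $V$, put
\[
 T_l(X):=\sum_\tau\prod_{(u,v)\in\tau}X_{uv},
\]
where $\tau$ ranges over the spanning trees on $V$ directed towards $l\in V$. Let $e_l$ be the $l$th unit vector.

\begin{lemma}\label{lem:q}
For a summary $n$ with support $V$,
\begin{equation}\label{eq:q}
 q(n)=\frac1k\prod_{u\in V}\frac{(k-1)!\,(n_u-1)!}{(n_u+k-1)!}
 \sum_{f,l\in V}(n_l+k-1)\sum_XT_l(X),
\end{equation}
where $X$ ranges over the nonnegative integer matrices indexed by $V$ with row sums $n-e_l$ and column sums $n-e_f$.
\end{lemma}

\begin{proof}
Regard $X$ as a directed multigraph and add an edge from $l$ to $f$. Each vertex $u$ now has in-degree and out-degree $n_u$, and $T_l$ is unchanged. By the BEST theorem \cite[Chap.~VI]{Tutte}, there are $T_l(X)\prod_u(n_u-1)!$ Eulerian circuits. Cut each at the added edge and identify parallel edges. This gives $T_l(X)\prod_u(n_u-1)!/\prod_{u,v}X_{uv}!$ data sequences from $f$ to $l$ with transition counts $X$, a form of Whittle's formula \cite{Whittle}. Multiply by \eqref{eq:Q} and sum.
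\end{proof}

\begin{proposition}
For each fixed $k$, $\UMM$ can be computed exactly in $O(N)$ operations.
\end{proposition}

\begin{proof}
The counts and factorials take $O(N)$ operations. There are at most $k^k$ triples $(f,l,\tau)$ in \eqref{eq:q}. For each of them, $\sum_X\prod_{(u,v)\in\tau}X_{uv}$ is the number of integer points $(X,y)$ in the polytope defined by the constraints on $X$ and by $1\le y_{uv}\le X_{uv}$, $(u,v)\in\tau$. In fixed dimension, the integer points of a rational polytope can be counted in time polynomial in the length of its description \cite{Barvinok}. Here that length is $O(\ln N)$.
\end{proof}

This algorithm is impractical for large $k$, and we introduce another e-variable for that case. Under exchangeability, given the summary, the observations are drawn from a known urn without replacement. We can bet on the successive draws, as in \cite{Waudby}. We bet on repeated transitions, by analogy with coincidence tests \cite{Paninski}. Define the \emph{urn e-variable} by
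\[
 \URN:=\prod_{i=1}^{N-1}\frac{1+A_i}{1+C_i},\qquad
 C_i:=\frac{\#\{(h,j):h<i<j\le N,\ z_h=z_i,\ z_{h+1}=z_j\}}{N-i}.
\]
This definition does not involve $k$.

\begin{proposition}\label{prop:urn}
$\URN$ is an exchangeability e-variable. It can be computed in $O(N^{3/2})$ operations, uniformly in $k$.
\end{proposition}

\begin{proof}
Let $\omega$ be uniform on a level set of $t$. At time $i$, let $r_v$ count the $j>i$ with $z_j=v$, and let $M_{uv}$ count the $h<i$ with $(z_h,z_{h+1})=(u,v)$. Both are determined by $z_1,\dots,z_i$, and $C_i=\sum_vM_{z_iv}r_v/(N-i)$ is the conditional expectation of $A_i$. Hence every factor of $\URN$ has conditional expectation 1.

For the computation, sort and renumber the at most $N$ symbols that occur. Call $v$ rare if $N_v\le\sqrt N$. Store the rare columns of $M$ as lists of their nonzero entries and the at most $\sqrt N$ other columns as arrays. Maintain $\sum_{v\text{ rare}}M_{uv}r_v$ for each $u$. A step changes one entry of $M$ and one of $r$, so the updates and the evaluation of $A_i$ and $C_i$ take $O(\sqrt N)$ operations.
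\end{proof}

\section{Maximum e-power for a fixed observation space}\label{sec:fixed}

In this section $k$ is fixed, and implied constants may depend on it. Define the following functions of $P$, the first being its entropy rate:
\[
 \bar H:=\sum_u\mu_uH(P_u),\qquad
 \kappa:=\sum_{d\ge1}(\tr P^d-1),\qquad
 b:=\sum_{d\ge0}(UP^d-\mu).
\]
For a positive probability vector $p$, let $\Pi(p)$ be the set of nonnegative $k\times k$ matrices whose row sums and column sums are both $p$. Equip it with Lebesgue measure on the upper left $(k-1)\times(k-1)$ block, and set
\[
 \rho(p):=\frac{(k-1)!^k}{\prod_up_u^k}\int_{\Pi(p)}\sum_lp_lT_l(x)\dd x>0.
\]
Related integrals appear in the work of Jacquet and Szpankowski \cite{Jacquet} and Sabot \cite{Sabot}.

\begin{theorem}\label{thm:fixed}
For every $k\ge2$, as $N\to\infty$,
\[
 \mep(Q)=c_kN-\frac{(k-1)^2}{2}\ln\frac{N}{2\pi e}+c'_k+o(1),
\]
where $c_k:=\E(H(\mu)-\bar H)>0$ and
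\begin{multline*}
 c'_k:=k\ln(k-1)!-\ln k-\frac{k^2}{2}\sum_{j=1}^{k-1}\frac1j\\
 +\E\biggl(\bar H-\kappa-\ln\rho(\mu)-\sum_u\Bigl(b_u+\frac k2\Bigr)\ln\mu_u-\sum_ub_uH(P_u)\biggr)
\end{multline*}
is finite. In particular,
\[
 c'_2=\frac16+\frac13\ln2+\frac13\ln^22-\frac{7\pi^2}{72}\approx-0.402.
\]
\end{theorem}

\begin{proof}
We first obtain bounds that allow us to average over $P$, and then expand the three terms of \eqref{eq:mep}.

\emph{Integrability.}
Let $\alpha:=\sum_v\min_uP_{uv}$ and $\beta:=\min_{u,v}P_{uv}$. Then $\mu_u\ge\beta$, and $\ln\beta$ has all moments. If $\alpha<x<1/2$, each of the first two columns of $P$ contains an entry below $x$. For two given entries this has probability $O(x^2)$: they have a bounded joint density unless $k=2$ and they share a row, in which case they cannot both be below $x$. Thus $\E\alpha^{-3/2}<\infty$, and H\"older's inequality gives
\begin{equation}\label{eq:dominant}
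 \E\bigl((1+|\ln\beta|)/\alpha\bigr)<\infty.
\end{equation}
Doeblin's bound says that $\nu P^d$ and $\nu'P^d$ are within $(1-\alpha)^d$ in total variation for all distributions $\nu,\nu'$. Consequently,
\begin{equation}\label{eq:Doeblin}
 |\E_PN_u-N\mu_u|\le1/\alpha,\qquad \var_PN_u\le2\E_PN_u/\alpha,
\end{equation}
and $\E_PN_u-N\mu_u\to b_u$.

Set $R_N:=\ln\bigl(N/(1+\min_{u,v}N_{uv})\bigr)\ge0$. Given $P$ and the earlier observations, each pair $(z_{2j-1},z_{2j})$ equals $(u,v)$ with probability at least $\beta^2$. So $N_{uv}$ stochastically dominates a binomial variable with parameters $\lfloor N/2\rfloor$ and $\beta^2$, which gives $\E_P(1+N_{uv})^{-1}\le2/(N\beta^2)$. Hence $\E_Pe^{R_N}\le2k^2/\beta^2$, and Markov's inequality yields $\sup_N\E R_N^2<\infty$. In particular, any sequence of random variables that is $O(1+R_N)$ is uniformly integrable. By the ergodic theorem, $N_{uv}/N\to\mu_uP_{uv}$ almost surely.

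\emph{The first term.}
Put $\hat p:=t(\omega)/N$ and $\bar p:=\E_P\hat p$. By Stirling's formula,
\[
 \ln\frac{N!}{\prod_uN_u!}-NH(\hat p)+\frac{k-1}{2}\ln(2\pi N)
\]
is $O(1+R_N)$ and tends to $-\frac12\sum_u\ln\mu_u$ almost surely, hence in mean. Next,
\[
 \E_PNH(\hat p)=NH(\mu)+N\bigl(H(\bar p)-H(\mu)\bigr)-\E_PN\KL(\hat p\|\bar p).
\]
The middle term tends to $-\sum_ub_u\ln\mu_u$. Its absolute value is at most $k(1+|\ln\beta|)/\alpha$, by \eqref{eq:Doeblin} and the inequality $|x\ln x-y\ln y|\le|x-y|(1+|\ln y|)$ on $(0,1]$. For the last term we use
\[
 0\le N\KL(\hat p\|\bar p)\le\chi_N:=\sum_u\frac{(N_u-\E_PN_u)^2}{\E_PN_u}.
\]
For fixed $P$, the counts satisfy the central limit theorem with convergence of variances, and
\[
 \frac{\var_PN_u}{N}\to\mu_u(1-\mu_u)+2\mu_u\sum_{d\ge1}\bigl((P^d)_{uu}-\mu_u\bigr).
\]
So $\chi_N$ is uniformly integrable under $\P_P$ and $\E_P\chi_N\to k-1+2\kappa$. Taylor's formula gives $N\KL(\hat p\|\bar p)-\chi_N/2\to0$ in probability, whence $\E_PN\KL(\hat p\|\bar p)\to(k-1)/2+\kappa$. Also $\E_P\chi_N\le2k/\alpha$. Dominated convergence and \eqref{eq:dominant} now give
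\begin{multline}\label{eq:first}
 \E\ln\frac{N!}{\prod_uN_u!}=N\E H(\mu)-\frac{k-1}{2}\ln(2\pi eN)\\
 -\E\Bigl(\kappa+\sum_u(b_u+\tfrac12)\ln\mu_u\Bigr)+o(1).
\end{multline}

\emph{The second term.}
Suppose $n/N\to p$ with $p$ positive. A matrix $X$ in \eqref{eq:q} has $(k-1)^2$ free entries, and $T_l$ is homogeneous of degree $k-1$. Therefore $N^{-k(k-1)}\sum_XT_l(X)$ is a Riemann sum converging to $\int_{\Pi(p)}T_l$; the indicators of the rescaled constraints converge outside finitely many hyperplanes. It follows that $N^{k-1}q(n)\to\rho(p)$. Thus
\[
 V_N:=\ln\bigl(N^{k-1}q(t(\omega))\bigr)\to\ln\rho(\mu)\quad\text{almost surely.}
\]
If all $n_u>0$, the bound $\sum_XT_l(X)\le N^{(k-1)^2}N^{k-1}$ gives $N^{k-1}q(n)=O(\prod_u(N/n_u)^k)$. If some $n_u=0$, then $R_N=\ln N$. In both cases $V_N^+=O(1+R_N)$. There are at most $(N+1)^{k-1}$ summaries, so $\P(V_N<-x)\le2^{k-1}e^{-x}$. Hence $V_N$ is uniformly integrable, and
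\begin{equation}\label{eq:second}
 H(q)=(k-1)\ln N-\E\ln\rho(\mu)+o(1).
\end{equation}

\emph{The third term.}
Write $H(Q)=-\E\ln\P_P(\omega)+\E\ln(\P_P(\omega)/Q(\omega))$. By \eqref{eq:Doeblin} and dominated convergence,
\begin{equation}\label{eq:third-a}
 -\E\ln\P_P(\omega)=\ln k+(N-1)\E\bar H+\E\sum_ub_uH(P_u)+o(1).
\end{equation}
Given $\omega$, the row $P_u$ is Dirichlet with parameters $N_{uv}+1$. So $\E(\ln P_{uv}\mid\omega)=\psi(N_{uv}+1)-\psi(N_{u*}+k)$, where $\psi$ is the digamma function. Together with \eqref{eq:Q} this gives
\[
 \E\Bigl(\ln\frac{\P_P(\omega)}{Q(\omega)}\Bigm|\omega\Bigr)
 =\sum_u\Bigl(f_k(N_{u*})-\sum_vf_1(N_{uv})\Bigr)-k\ln(k-1)!,
\]
where
\begin{align*}
 f_a(m)&:=\ln(m+a-1)!-m\psi(m+a)\\
 &=(a-\tfrac12)\ln(m+1)-m-a+\tfrac12\ln(2\pi e)+o(1)\quad(m\to\infty).
\end{align*}
The $u$th summand minus $\frac{k-1}{2}\ln\frac{N}{2\pi e}$ is therefore $O(1+R_N)$, and it tends almost surely to $\frac{k-1}{2}\ln\mu_u-\frac12\sum_v\ln P_{uv}$. Since $\E\ln P_{uv}=-\sum_{j<k}1/j$,
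\begin{multline}\label{eq:third-b}
 \E\ln\frac{\P_P(\omega)}{Q(\omega)}=\frac{k(k-1)}{2}\ln\frac{N}{2\pi e}+\frac{k-1}{2}\E\sum_u\ln\mu_u\\
 +\frac{k^2}{2}\sum_{j=1}^{k-1}\frac1j-k\ln(k-1)!+o(1).
\end{multline}

Add \eqref{eq:first} and \eqref{eq:second} and subtract \eqref{eq:third-a} and \eqref{eq:third-b} to obtain the expansion. Strict concavity of entropy gives $H(\mu)>\bar H$ unless all rows of $P$ coincide, so $c_k>0$. The value of $c'_2$ is computed in Appendix~\ref{app:binary}.
\end{proof}

\begin{remark}
For $k=2$, \eqref{eq:second} says that $\E\ln(\UMM/\ELB)=\ln N+2-3\ln2+o(1)$. In decimal logarithms this is about $\log_{10}N-0.0345$. It agrees with the simulated values $2.968$, $3.964$, and $4.966$ for $N=10^3,10^4,10^5$ in \cite[Table~3]{Vovk}.
\end{remark}

\section{Maximum e-power for large observation spaces}\label{sec:large}

From now on all implied constants are absolute. Let $J$ be geometric on $\{0,1,\dots\}$ with mean $\lambda$. The Kullback--Leibler divergence of its distribution from the Poisson distribution with the same mean is
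\[
 D(\lambda):=\E\ln J!+\lambda-(1+\lambda)\ln(1+\lambda).
\]
Informally, each of the $k^2$ transition counts is nearly geometric under $Q$ and nearly Poisson after the data are shuffled. This suggests the following result.

\begin{theorem}\label{thm:large}
For all $N,k\ge2$, each of the three quantities
\begin{equation}\label{eq:sandwich}
 \ep_Q(\URN)\le\mep(Q)\le\KL(Q\|U^N)
\end{equation}
equals
\[
 k^2D(N/k^2)\left(1+O\left(\frac{\ln k}{k}+\frac{\ln N}{N}\right)\right).
\]
\end{theorem}

We will estimate the two outer quantities in \eqref{eq:sandwich} one observation at a time, which avoids dealing with $q$. Three lemmas are needed.

\subsection*{The function $D$}

For a Poisson variable $Y$ with mean $\theta$, set $g(\theta):=\E\ln(1+Y)$, and let
\[
 \phi_\lambda(x):=x\bigl(g(\lambda x)-\ln(1+\lambda)\bigr).
\]
Let $\xi$ be a standard exponential variable and $\gamma$ be Euler's constant.

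\begin{lemma}\label{lem:D}
We have $0\le\theta g'(\theta)\le\theta\wedge1$ and
\begin{equation}\label{eq:phi}
 |\phi_\lambda(x)|+|x\phi'_\lambda(x)|+|x^2\phi''_\lambda(x)|=O\bigl((\lambda\wedge1)(1+x^2)\bigr).
\end{equation}
Moreover, $D'(\lambda)=\E\phi_\lambda(\xi)$, $D''(\lambda)=O(1/(1+\lambda))$, and
\[
 D(\lambda)\sim(\ln2-\tfrac12)\lambda^2\quad(\lambda\to0),\qquad
 D(\lambda)\sim(1-\gamma)\lambda\quad(\lambda\to\infty).
\]
In particular, $D(\lambda)\asymp\lambda(\lambda\wedge1)$.
\end{lemma}

\begin{proof}
Since $\E(1+Y)^{-1}=(1-e^{-\theta})/\theta$, Jensen's inequality gives
\[
 \ln\bigl(\theta\vee(1+\theta/2)\bigr)\le\ln\frac{\theta}{1-e^{-\theta}}\le g(\theta)\le\ln(1+\theta).
\]
Hence $-(\lambda\wedge2/x)\le g(\lambda x)-\ln(1+\lambda)\le(\lambda\wedge1)x$. Differentiating a Poisson expectation amounts to taking a forward difference, so
\[
 0\le g'(\theta)\le\E\frac1{Y+1}\le1\wedge\theta^{-1},\qquad
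 |g''(\theta)|\le\E\frac1{(Y+1)(Y+2)}\le1\wedge\theta^{-2}.
\]
These bounds imply \eqref{eq:phi}.

The variable $J$ is Poisson with random mean $\lambda\xi$, and the derivative of $\E\ln Y!$ is $g(\theta)$. This gives the formula for $D'$. Then $D''(\lambda)=\E\xi^2g'(\lambda\xi)-1/(1+\lambda)$ satisfies the stated bound. Finally, $\phi_\lambda(x)/\lambda\to x^2\ln2-x$ as $\lambda\to0$, and $\phi_\lambda(x)\to x\ln x$ as $\lambda\to\infty$. Dominated convergence, $\E\xi\ln\xi=1-\gamma$, and integration in $\lambda$ give the asymptotics. The last claim follows because $D$ is positive and continuous on $(0,\infty)$.
\end{proof}

\subsection*{Typical transition matrices}

In the next two lemmas $k$ exceeds a large absolute constant $k_0$, and $\eta:=(\ln k)/k$. Represent $P$ by independent standard exponential variables:
\[
 P_{uv}=\frac{\xi_{uv}}{kS_u},\qquad S_u:=\frac1k\sum_v\xi_{uv}.
\]
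For $h<i<j$, set $r_{hij}:=\P_P(z_h=z_i,\ z_{h+1}=z_j)$.

\begin{lemma}\label{lem:typical}
There is an event $G$, determined by the $\xi_{uv}$, with $\P(G^c)\le k^{-10}$, on which the following hold.
\begin{enumerate}
\item[(a)] $P_{uv}=O(\eta)$. Each of $S_u$, $k\mu_u$, $k\P_P(z_h=u)$ for $h\ge1$, and $k(P^d)_{vu}$ for $d\ge2$ is $1+O(\sqrt\eta)$.
\item[(b)] $(P^d)_{vu}=\mu_u(1+O(\eta))$ for $d\ge4$.
\item[(c)] $r_{hij}\le(1+O(\eta))k^{-2}$ if $h\ge5$, $i-h\ge5$, and $j-i\ge4$.
\item[(d)] All $r_{hij}$ are bounded by one function $\Gamma\ge0$ of $P$ with $\E\Gamma=O(k^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the event that all $\xi_{uv}\le14\ln k$ and that all the averages
\[
 \frac1k\sum_w\xi_{uw},\qquad\frac1k\sum_w\xi_{wv},\qquad\frac1k\sum_w\xi_{uw}\xi_{wv}
\]
are within $a\sqrt\eta$ of 1, where $a$ is a large constant. The first condition fails with probability at most $k^{-12}$. Truncate the $\xi_{uv}$ at $14\ln k$, which changes their means by $k^{-14}$. After the terms with $w\in\{u,v\}$ are dropped, each sum has independent terms of size $O(\ln^2k)$ and variance at most 4. Bernstein's inequality bounds each deviation probability by $O(k^{-13})$, and the union bound gives $\P(G^c)\le k^{-10}$.

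The claims in (a) about $P$, $S_u$, $UP$, and $P^2$ follow directly. The remaining distributions, apart from $U$ itself, are convex combinations of rows of $P^2$. For (b), let $\mathbf1\mu$ be the matrix with all rows $\mu$. Then $P^4-\mathbf1\mu=(P^2-\mathbf1\mu)^2$ has entries $O(\eta/k)$, and we again take convex combinations.

For (c) and (d) we use
\[
 r_{hij}=\sum_{u,v}\P_P(z_h=u)P_{uv}(P^{i-h-1})_{vu}(P^{j-i})_{uv}.
\]
In case (c) this is $(1+O(\eta))\sum_{u,v}\mu_uP_{uv}\mu_u\mu_v$. By $2\mu_u\mu_v\le\mu_u^2+\mu_v^2$ and stationarity, the last sum is at most $\sum_u\mu_u^3$. This is $k^{-2}(1+O(\eta))$, since the numbers $k\mu_u-1$ are $O(\sqrt\eta)$ and sum to zero.

For (d), put $\tilde P_{uv}:=P_{uv}+2/k$, so that $(P^d)_{uv}\le\tilde P_{uv}$ for all $d\ge1$. Treating $i>h+1$ by H\"older's inequality and $i=h+1$ directly, we may take
\[
 \Gamma:=\frac2k\sum_{u,v}\tilde P_{uv}^{\,3}+\frac2k\sum_u\tilde P_{uu}^{\,2}.
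\]
Its mean is $O(k^{-2})$ because $\E\tilde P_{uv}^{\,m}=O(k^{-m})$ for $m=2,3$.
\end{proof}

\subsection*{The contribution of one observation}

Write $\E_G$ for expectation conditional on $G$, and set
\[
 \lambda_i:=i/k^2,\qquad w_i:=\lambda_i\wedge1,\qquad\Delta_i:=\eta w_i+k^{-2}.
\]
Notice that $(\eta+1/i)w_i\le\Delta_i=O(w_i)$.

\begin{lemma}\label{lem:step}
For $1\le i<N$,
\begin{align}
 \E_G\ln\frac{1+A_i}{1+\lambda_i}&=D'(\lambda_i)+O(\Delta_i),\label{eq:A}\\
 \E_G\ln\frac{1+B_i/k}{1+\lambda_i}&\ge-O(\Delta_i),\label{eq:B}\\
 \E_G\ln\frac{1+C_i}{1+\lambda_i}&\le O\Bigl(\Delta_i+\frac{w_i}{N-i}\Bigr).\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
We have $\E_PC_i=(N-i)^{-1}\sum_{h<i<j\le N}r_{hij}$. Lemma~\ref{lem:typical}(c) applies except for at most eight values of $h$ and three values of $j$. Using (d) for the exceptions,
\[
 \E_GC_i\le\lambda_i+O\bigl(\eta\lambda_i+k^{-2}+\lambda_i/(N-i)\bigr).
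\]
The inequality $\ln x\le x-1$ now gives \eqref{eq:C}.

If $i$ is bounded, then $\lambda_i$, $D'(\lambda_i)$, and $\E_GA_i\le i\E_G\Gamma$ are all $O(k^{-2})$, so \eqref{eq:A} and \eqref{eq:B} hold. We therefore assume that $i$ exceeds a large constant. Fix a point of $G$.

\emph{Proof of \eqref{eq:B}.}
Let $Y_u:=\#\{h\le i-4:z_h=u\}/k$, so that $B_i/k\ge Y_{z_i}$. By Lemma~\ref{lem:typical},
\[
 y_u:=\E_PY_u=\lambda_ik\mu_u\bigl(1+O(\eta+1/i)\bigr),\qquad\var_PY_u=O(y_u/k).
\]
The variance bound follows from Doeblin's bound for $P^2$, whose entries exceed $1/(2k)$. Put $f_u:=\ln\frac{1+Y_u}{1+\lambda_i}$. The inequality
\[
 \ln\frac{1+x}{1+y}\ge\frac{x-y}{1+x}\ge\frac{(x-y)-(x-y)^2}{1+y}\qquad(x,y\ge0),
\]
applied to $Y_u$ and $y_u$, gives
\[
 \E_Pf_u\ge\ln\frac{1+\lambda_ik\mu_u}{1+\lambda_i}-O(\Delta_i).
\]
Also $\E_Pf_u^+\le y_u/(1+\lambda_i)=O(w_i)$, and hence $\E_P|f_u|=O(w_i)$. Conditioning on $z_1,\dots,z_{i-4}$ and using Lemma~\ref{lem:typical}(b), we get
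\[
 \E_Pf_{z_i}=\sum_u\mu_u\E_Pf_u+O(\eta w_i)
 \ge\sum_u\mu_u\ln\frac{1+\lambda_ik\mu_u}{1+\lambda_i}-O(\Delta_i).
\]
The last sum is nonnegative, since $x\mapsto x\ln(1+\lambda_ikx)$ is convex. This proves \eqref{eq:B}.

\emph{Proof of \eqref{eq:A}: Poisson approximation.}
Fix $u,v$ and set $p:=\mu_uP_{uv}$. Let $I_h$ be the indicator of $(z_h,z_{h+1})=(u,v)$. For $s\in(0,1)$ put
\[
 X_m:=\sum_{1\le h\le m}I_h,\qquad F_m:=\E_Ps^{X_m},
\]
so that $F_m=1$ for $m\le0$. For $m\ge1$,
\[
 F_{m-1}-F_m=(1-s)\E_P(s^{X_{m-1}}I_m).
\]
Given $z_1,\dots,z_m$, the probability of $I_m=1$ is $O(\eta)$. Hence $F_m=F_{m-1}(1+O(\eta))$. For $m\ge5$, conditioning on $z_1,\dots,z_{m-4}$ gives
\[
 \E_P(s^{X_{m-5}}I_m)=pF_{m-5}(1+O(\eta)),
\]
while for $m\le4$ the left-hand side is $O(p)$. Furthermore, for $m\ge5$,
\[
 0\le\E_P\bigl((s^{X_{m-5}}-s^{X_{m-1}})I_m\bigr)
 \le\sum_{h=m-4}^{m-1}\E_P(s^{X_{h-5}}I_hI_m)=O(\eta pF_{m-9}).
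\]
Thus $F_m/F_{m-1}$ equals $1-(1-s)p(1+O(\eta))$ for $m\ge5$ and $1-O((1-s)p)$ for $m\le4$. Since $p=O(\eta)$, multiplying these ratios gives
\[
 e^{-(1-s)\theta_+}\le F_{i-5}\le e^{-(1-s)\theta_-},
\]
where $\theta_\pm=ip(1+O(\eta+1/i))$ do not depend on $s$. The outer expressions are Poisson generating functions. The identity $\ln(1+n)=\int_0^1\frac{1-s^n}{\ln(1/s)}\dd s$ therefore yields
\[
 g(\theta_-)\le\E_P\ln(1+X_{i-5})\le g(\theta_+).
\]

Put $x=x_{uv}:=k^2p$, so that $ip=\lambda_ix$. Write $\phi:=\phi_{\lambda_i}$ and $f:=\ln\frac{1+X_{i-5}}{1+\lambda_i}$. The bound on $g'$ gives
\[
 x\E_Pf=\phi(x)+O(\Delta_i(1+x^2)).
\]
Since $\E_Pf^+\le\E_PX_{i-5}/(1+\lambda_i)=O(w_ix)$, this and \eqref{eq:phi} imply $x\E_P|f|=O(w_i(1+x^2))$. Conditioning on $z_1,\dots,z_{i-4}$,
\[
 \E_P(I_if)=p\E_Pf+O(\eta p\E_P|f|)=k^{-2}\bigl(\phi(x)+O(\Delta_i(1+x^2))\bigr).
\]
When $I_i=1$, we have $A_i=X_{i-1}$. After summation over $u,v$, the error from replacing $X_{i-1}$ by $X_{i-5}$ is at most $\sum_{h=i-4}^{i-1}r_{h,i,i+1}\le4\Gamma$. Hence
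\begin{equation}\label{eq:quenched}
 \E_P\ln\frac{1+A_i}{1+\lambda_i}
 =\frac1{k^2}\sum_{u,v}\bigl(\phi(x_{uv})+O(\Delta_i(1+x_{uv}^2))\bigr)+O(\Gamma).
\end{equation}

\emph{Proof of \eqref{eq:A}: averaging over $P$.}
On $G$ we have $x_{uv}=a_u\xi_{uv}$, where $a_u:=k\mu_u/S_u=1+O(\sqrt\eta)$. So the error terms in \eqref{eq:quenched} have mean $O(\Delta_i)$. By \eqref{eq:phi},
\[
 \phi(x_{uv})=\phi(\xi_{uv})+(a_u-1)\xi_{uv}\phi'(\xi_{uv})+O(\eta w_i(1+\xi_{uv}^2)).
\]
The Cauchy--Schwarz inequality gives $\E_G\phi(\xi_{uv})=D'(\lambda_i)+O(k^{-5})$. It remains to bound the average of the linear terms.

The variable $\frac1k\sum_v\xi_{uv}\phi'(\xi_{uv})$ has mean $O(w_i)$, the same for all $u$, and standard deviation $O(w_i/\sqrt k)$. Replacing it by its mean costs $O(w_i\sqrt{\eta/k})=O(\Delta_i)$. What is left is $O(w_i)$ times
\[
 \frac1k\sum_u(a_u-1)=\frac1k\sum_u(k\mu_u-1)-\frac1k\sum_u(S_u-1)+O(\eta).
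\]
The first term on the right vanishes, and the second has mean 0 and standard deviation $1/k$. So this contribution is also $O(\Delta_i)$ in mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Set $\lambda:=N/k^2$ and $w:=\lambda\wedge1$, so that $k^2D(\lambda)\asymp Nw$. Let
\begin{equation}\label{eq:L}
 L_i:=\ln\frac{1+A_i}{1+B_i/k},\qquad L'_i:=\ln\frac{1+A_i}{1+C_i}.
\end{equation}
Then $\ln(Q/U^N)=\sum_iL_i$ and $\ln\URN=\sum_iL'_i$. Put $\Lambda_i:=-\ln Q(z_{i+1}\mid z_1,\dots,z_i)\ge0$. We have $L_i=\ln k-\Lambda_i$, and $L'_i\ge-\Lambda_i$ because $C_i\le B_i$. As $\E\Lambda_i\le\ln k$, all quantities in \eqref{eq:sandwich} lie in $[-N\ln k,N\ln k]$. This proves the theorem for $k\le k_0$, where $w\asymp1$.

Let $k>k_0$. Since $\P(\Lambda_i>x)\le ke^{-x}$, we have $\E\Lambda_i^2=O(\ln^2k)$. So $G^c$ contributes at most $k^{-10}\ln k$ to $\E L_i$ and at least $-O(k^{-5}\ln k)$ to $\E L'_i$. As $D'$ is bounded, Lemma~\ref{lem:step} gives
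\[
 \E L_i\le D'(\lambda_i)+O(\Delta_i),\qquad
 \E L'_i\ge D'(\lambda_i)-O\Bigl(\Delta_i+\frac{w}{N-i}\Bigr).
\]
Finally, since $D(0)=D'(0)=0$,
\[
 \Bigl|\sum_{i=1}^{N-1}D'(\lambda_i)-k^2D(\lambda)\Bigr|\le\int_0^\lambda|D''|=O(\ln(1+\lambda))=O(w\ln N).
\]
The total error in each direction is $O(\eta Nw+N/k^2+w\ln N)$. Dividing by $Nw$ gives $O(\eta+(\ln N)/N)$.
\end{proof}

\begin{corollary}
The constants of Theorem~\ref{thm:fixed} satisfy $c_k=1-\gamma+O((\ln k)/k)$. If $N,k\to\infty$ and $N/k\to\tau\in[0,\infty]$, then $\mep(Q)\to(\ln2-\frac12)\tau^2$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:large} with Lemma~\ref{lem:D}. For the first claim let $N\to\infty$ with $k$ fixed.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $E:=\ELB$ if $k^2\le N$ and $E:=\URN$ otherwise. Then $E$ is an exchangeability e-variable computable in $O(N^{3/2})$ operations, and, as $N\to\infty$,
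\[
 \inf_{k\ge2}\frac{\ep_Q(E)}{\mep(Q)}\ge1-O\Bigl(\frac{\ln N}{\sqrt N}\Bigr).
\]
\end{corollary}

\begin{proof}
For $k^2>N$ use Proposition~\ref{prop:urn} and Theorem~\ref{thm:large}. For $k^2\le N$, $\ELB$ takes $O(N)$ operations and loses $H(q)\le\sqrt N\ln(N+1)$ in e-power. In this range $\mep(Q)/N$ is bounded away from zero for large $N$: this follows from Theorem~\ref{thm:large} for all sufficiently large $k$, and from Theorem~\ref{thm:fixed} for the finitely many others.
\end{proof}

\section{Volatility of the e-values}\label{sec:volatility}

A large e-power need not produce a large e-value in a single test. For fixed $k$, $(\ln\UMM)/N$ converges to the random limit $H(\mu)-\bar H$, which explains the spread seen in the experiments of \cite{Vovk}. For large $k$ the e-power describes individual batches as well.

\begin{theorem}\label{thm:volatility}
If $k\to\infty$ and $N/k\to\infty$, then both $(\ln\UMM)/\mep(Q)$ and $(\ln\URN)/\mep(Q)$ tend to 1 in $L^1(Q)$.
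\end{theorem}

\begin{proof}
Keep the notation $\lambda$, $w$, and \eqref{eq:L}. Put $L:=\sum_iL_i$ and $M:=Nw$, so that $M\asymp\mep(Q)\to\infty$. For $E\in\{\UMM,\URN\}$, the variable $W:=L-\ln E$ satisfies $\E e^{-W}=1$. Hence $\E|W|\le\E W+2=o(M)$ by Theorem~\ref{thm:large}. Since $\E L\sim\mep(Q)$, it suffices to show that $L$ is within $o(M)$ of a constant in $L^1$.

Let $d_i:=\E(L_i\mid z_1,\dots,z_i)$. The martingale $L-\sum_id_i$ has variance at most $\sum_i\E L_i^2$. If $N\ge k^2$, this is $O(N\ln^2k)=o(M^2)$. If $N<k^2$, apply $x\ln^2x\le(x-1)^2$ to $x=kQ(v\mid z_1,\dots,z_i)$ and average over $v$. This gives
\[
 \E L_i^2\le\E e^{L_i}-1\le\E A_i\le i(\E\Gamma+k^{-10})=O(\lambda),
\]
so the variance is $O(M)=o(M^2)$. It remains to treat $\sum_id_i$.

For each $u$, list the symbols that follow the successive visits to $u$ in the infinite sequence $z_1,z_2,\dots$. Given $P$, these lists are independent IID samples from the rows $P_u$. They are therefore also independent unconditionally. Let $m_v$ count $v$ among the first $j$ entries of list $u$, and let $\delta_{uj}$ be the Kullback--Leibler divergence of $((1+m_v)/(k+j))_v$ from $U$. Then
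\[
 \sum_id_i=\sum_u\sum_{0\le j<N_{u*}}\delta_{uj}.
\]
Bounding the divergence by the $\chi^2$ distance gives $\delta_{uj}\le k\sum_vm_v^2/(k+j)^2$. Also $(\sum_vm_v^2)^2\le j\sum_vm_v^3$ and $\E\sum_vm_v^3\le j+6j^2/k+6j^3/k^2$. With $m:=\lfloor N/k\rfloor$, it follows that
\begin{equation}\label{eq:delta}
 (\E\delta_{uj}^2)^{1/2}\le\sqrt6\,\frac{j}{k+j}\le\sqrt6\,(1+j/m)w.
\end{equation}
By independence, $\Sigma:=\sum_u\sum_{j<m}\delta_{uj}$ has standard deviation $O(\sqrt k\,mw)=o(M)$.

We finally compare $\sum_id_i$ with $\Sigma$. Both lie in $[0,N\ln k]$, so $G^c$ contributes at most $Nk^{-10}\ln k=o(M)$ to their $L^1$ distance. By Cauchy--Schwarz, $G$ contributes at most
\[
 \sum_u\sum_{j\ge0}(\E\delta_{uj}^2)^{1/2}\,
 \P\bigl(G,\ N_{u*}\wedge m\le j<N_{u*}\vee m\bigr)^{1/2}.
\]
On $G$, given $P$, the count $N_{u*}$ has mean $m(1+o(1))$ and variance $O(m)$, as in the proof of \eqref{eq:B}. So, for every $\epsilon>0$, the probabilities above tend to zero uniformly over $|j-m|>\epsilon m$. By \eqref{eq:delta}, the terms with $j\le16m$ total $o(M)$. On $G$, the numbers of visits to $u$ at odd times and at even times are each dominated by a binomial variable with parameters $\lceil N/2\rceil$ and $2/k$. For $j>16m$, the exponential Markov inequality gives $\P(G,\ N_{u*}>j)\le2e^{4m-j/2}\le2e^{-j/4}$. These terms also total $o(M)$.
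\end{proof}

Thus, when $k\to\infty$ and $N/k\to\infty$, rejecting exchangeability for $\URN\ge1/\epsilon$ is a test of level $\epsilon$ whose power against $Q$ tends to 1. When $N/k\to0$, Theorem~\ref{thm:large} gives $\KL(Q\|U^N)\to0$. By Pinsker's inequality, no test then has power asymptotically above its level.

\section{Conclusion}

Theorems~\ref{thm:fixed} and~\ref{thm:large} together determine the leading term of the maximum e-power as $N\to\infty$, however $k$ varies with $N$. Corollary~\ref{cor:uniform} attains it at a cost that does not depend on $k$.

We have not settled whether $\UMM$ itself can be computed exactly in time polynomial in both $N$ and $k$. By \eqref{eq:q}, this is a question about counting contingency tables weighted by their spanning trees. It would also be useful to have analogues of Theorem~\ref{thm:large} for Markov alternatives of higher order, and for priors favouring sparse transition matrices, where Lemma~\ref{lem:typical} is no longer available.

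\begin{thebibliography}{99}
\bibitem{Atteson} K.~Atteson. The asymptotic redundancy of Bayes rules for Markov chains. \emph{IEEE Transactions on Information Theory}, 45:2104--2109, 1999.
\bibitem{Barvinok} A.~I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Mathematics of Operations Research}, 19:769--779, 1994.
\bibitem{Chafai} D.~Chafa\"{\i}. The Dirichlet Markov ensemble. \emph{Journal of Multivariate Analysis}, 101:555--567, 2010.
\bibitem{Clarke} B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Transactions on Information Theory}, 36:453--471, 1990.
\bibitem{Daskalakis} C.~Daskalakis, N.~Dikkala, and N.~Gravin. Testing symmetric Markov chains from a single trajectory. In \emph{Proceedings of COLT}, 2018.
\bibitem{Giuffrida} F.~Giuffrida, D.~Garlaschelli, and P.~Gr\"unwald. Testing maximum entropy models with e-values. arXiv:2509.01064, 2025.
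\bibitem{Hao} Y.~Hao and P.~Gr\"unwald. E-values for exponential families: the general case. arXiv:2409.11134, 2024.
\bibitem{Jacquet} P.~Jacquet and W.~Szpankowski. Markov types and minimax redundancy for Markov sources. \emph{IEEE Transactions on Information Theory}, 50:1393--1402, 2004.
\bibitem{Koning} N.~W. Koning. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153, 2023.
\bibitem{Paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54:4750--4755, 2008.
\bibitem{Ramdas} A.~Ramdas, J.~Ruf, M.~Larsson, and W.~Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. \emph{International Journal of Approximate Reasoning}, 141:83--109, 2022.
\bibitem{Sabot} C.~Sabot. Markov chains in a Dirichlet environment and hypergeometric integrals. \emph{Comptes Rendus Math\'ematique}, 342:57--62, 2006.
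\bibitem{Saha} A.~Saha and A.~Ramdas. Testing exchangeability by pairwise betting. arXiv:2310.14293, 2023.
\bibitem{Tatwawadi} K.~S. Tatwawadi, J.~Jiao, and T.~Weissman. Minimax redundancy for Markov chains with large state space. arXiv:1805.01355, 2018.
\bibitem{Tutte} W.~T. Tutte. \emph{Graph Theory}. Addison-Wesley, 1984.
\bibitem{Vovk} V.~Vovk. Testing exchangeability in the batch mode with e-values and Markov alternatives. arXiv:2305.05284, May 2023. Journal version: \emph{Machine Learning}, 2025. Our references are to the arXiv version.
\bibitem{Waudby} I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. arXiv:2006.04347, 2020.
\bibitem{Whittle} P.~Whittle. Some distribution and moment formulae for the Markov chain. \emph{Journal of the Royal Statistical Society B}, 17:235--242, 1955.
\end{thebibliography}

\appendix
\section{The constant term in the binary case}\label{app:binary}

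Let $k=2$ and $\ell:=\ln2$. The variables $x:=P_{12}$ and $y:=P_{21}$ are independent and uniform on $[0,1]$. With $s:=x+y$, the second eigenvalue of $P$ is $1-s$, and
\[
 \mu=\Bigl(\frac ys,\frac xs\Bigr),\qquad\kappa=\frac1s-1,\qquad
 b_1=-b_2=\frac{x-y}{2s^2},\qquad\rho(p)=\frac1{2(p_1\vee p_2)^2}.
\]
The integrals (16) and (17) of \cite{Vovk} are
\[
 \E\bar H=\frac16+\frac{\pi^2}{9}-\frac23\ell-\frac23\ell^2,\qquad
 \E H(\mu)=2\ell-\frac{\pi^2}{12},
\]
so our $c_2$ is the constant in \eqref{eq:Vovk}. From $\E s^{-1}=2\ell$, $\E\ln s=2\ell-\frac32$, $\E\ln x=-1$, and $\E\ln(x\vee y)=-\frac12$ we get
\[
 \E\kappa=2\ell-1,\qquad\E\sum_u\ln\mu_u=1-4\ell,\qquad\E\ln\rho(\mu)=3\ell-2.
\]
Symmetry and the substitution $y=rx$ on $\{y<x\}$ give
\[
 \E\sum_ub_u\ln\mu_u=\int_0^1\frac{(1-r)\ln r}{(1+r)^2}\dd r=\frac{\pi^2}{12}-2\ell.
\]
Writing $H(x)$ for the binary entropy and integrating over $y$ first,
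\begin{align*}
 \E\sum_ub_uH(P_u)&=\E\frac{(x-y)H(x)}{s^2}
 =\int_0^1H(x)\Bigl(\frac2{1+x}-\ln\frac{1+x}{x}\Bigr)\dd x\\
 &=2\Bigl(\frac{\pi^2}{12}-\ell^2\Bigr)-\Bigl(\frac{\pi^2}{24}+\ell-\ell^2\Bigr)
 =\frac{\pi^2}{8}-\ell-\ell^2.
\end{align*}
Here we used the following standard integrals over $[0,1]$:
\begin{gather*}
 \int\frac{\ln x}{1+x}=-\frac{\pi^2}{12},\qquad
 \int\frac{\ln(1-x)}{1+x}=\frac{\ell^2}{2}-\frac{\pi^2}{12},\qquad
 \int x\ln^2x=\frac14,\\
 \int x\ln x\ln(1+x)=\frac{\pi^2}{24}-\frac12,\qquad
 \int(1-x)\ln(1-x)\ln x=1-\frac{\pi^2}{12},\\
 \int(1-x)\ln(1-x)\ln(1+x)=\frac74-\ell+\ell^2-\frac{\pi^2}{6}.
\end{gather*}
Substitution into the formula of Theorem~\ref{thm:fixed} yields
\[
 c'_2=\E\bar H+\ell+\ell^2-\frac{5\pi^2}{24}
 =\frac16+\frac{\ell+\ell^2}{3}-\frac{7\pi^2}{72}.
\]
\end{document}
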